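# Sharp Minimax Bounds for Transfer Learning in Linear Binary Classification with Bounded Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Transfer learning rests on the expectation that samples of a source task can stand in for samples of a similar target task. For logistic classification with standard Gaussian features, Mousavi Kalan, Soltanolkotabi and Avestimehr measured similarity by the angle $\pi\Delta$ between two unit parameter vectors. They proved minimax lower bounds and proposed the same distance for arbitrary distributions. We determine how far such bounds can be raised when the two tasks share any feature distribution that lies in a ball of radius $R\ge5$ and satisfies a Tsybakov margin condition. In sufficiently high dimension we find the minimax risk up to constants. For $\Delta\le1/2$ and $L=R\sin(\pi\Delta)$, the source sample size $n_S$ enters only through the effective sample size**

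$$N=\frac{L\,n_T}{\log\frac{n_S+n_Te^{L}}{n_S+n_T}},$$

**where $n_T$ is the target sample size. Source samples are therefore discounted exponentially in the transfer distance. For example, in dimension $d$ with $R=\sqrt d$, unit margin, $n_T=d$ and $\Delta=d^{-1/4}$, the risk stays constant with $\exp(d^{1/4})$ source samples and vanishes with $\exp(4d^{1/4})$. The matching upper bound uses a randomized estimator, which we do not claim to be computationally efficient.**

## I. Introduction

Labels for a new classification task are often expensive, while labels for an older and related task are plentiful. Transfer learning tries to trade the second kind for the first. To plan such a trade, one needs a measure of similarity between tasks and an exchange rate between their samples.

For linear classifiers, the most natural measure is the angle $\pi\Delta$ between the source and target parameters. In the logistic model with $\mathcal N(0,I_d)$ features, [1] proves lower bounds that move from $d/(n_S+n_T)$ to $d/n_T$ as $\Delta$ grows, and [1, Remark 1] proposes the same distance for arbitrary distributions. This raises two questions. Does a small angle still guarantee successful transfer when the features are not Gaussian? If it does, how many source samples are needed?

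In this paper we answer both questions for bounded features under a margin condition. A small angle does guarantee a gain once the source sample is large enough, but the required size is exponential in $L=R\sin(\pi\Delta)$, where $R$ bounds the feature norm. The reason is that a point on the target decision boundary can have source logit as large as $L$. The source label of such a point is almost deterministic, and only its rare exceptions carry information about the target. Standard Gaussian features have norm close to $\sqrt d$, so at that scale $L$ is of order $\Delta\sqrt d$.

Our upper and lower bounds agree up to constants in high dimension. This determines the exponent of the exchange rate and also its polynomial prefactor: for $L\ge1$ and a very large source sample, one source sample is worth about $Le^{-L}$ target samples. We also show that an exponential discount already appears if the Gaussian features of [1] are given a nonzero mean.

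## II. Prior Works

General bounds for domain adaptation go back to [2]. The works [3], [4] obtain minimax results in terms of transfer exponents and moduli, which compare excess risks across tasks, and [5] gives lower bounds for regression in terms of a distance between parameters.

Closest to this paper are results that constrain the parameters of two classifiers. Besides [1], the work [6] proves minimax bounds for logistic transfer under an angle constraint with Gaussian features, and [7] finds the minimax rate for a tilted source boundary under a radial design in fixed dimension. Sparse differences between generalized linear models with regular designs are treated in [8]. In these results the distance between the tasks acts as a bias that source data cannot remove. Such a term also appears here, and it resembles the dimension-free bounds available when the source hypothesis is given [9]. To our knowledge, the exponential discount and the sharp effective sample size $N$ are new.

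The exponential decay of logistic curvature is well known [10]. It limits proper learning under the logistic loss [11], an obstacle that improper learning removes [12]. Our lower bounds concern classification error and hold for improper learners as well.

Several of our tools are borrowed. The exponent $\alpha/(\alpha+4)$ below corresponds to the single-task rates of [13] for entropy exponent two. The use of sparse label flips to force a logarithm follows [14]. The upper bound uses Gaussian perturbations of large-margin classifiers [15], Gibbs estimators [16], [17], and the relation between probability thresholds and cost-sensitive classification [18].

## III. Problem Formulation

### A. Transfer Learning Model

We observe $n_S\ge0$ source samples and $n_T\ge3$ target samples, all independent. The features of both tasks have the same unknown distribution $\mu$ on $\mathbb R^d$. As in [1], labels lie in $\{-1,1\}$ and

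$$\mathrm{Prob}(y_S=1\mid x)=\sigma(x^\top\theta_S),\qquad \mathrm{Prob}(y_T=1\mid x)=\sigma(x^\top\theta_T),$$

where $\sigma(z)=1/(1+e^{-z})$ and $\theta_S,\theta_T$ are unit vectors. We write $C_\theta(x)=\operatorname{sign}(x^\top\theta)$, with $\operatorname{sign}(0)=1$.

In place of Gaussianity we assume, for some $R\ge5$ and $\alpha\in(0,\infty]$,

$$\mu\{\|x\|\le R\}=1,\qquad \mu\{|x^\top\theta_T|<u\}\le u^\alpha\quad\text{for }0<u<1. \tag{1}$$

For $d\ge3$, the uniform distribution on the sphere of radius $\sqrt d$ satisfies the margin condition with $\alpha=1$. The case $\alpha=\infty$ is the hard margin $|x^\top\theta_T|\ge1$.

### B. Minimax Framework

We keep the transfer distance $\rho(\theta_S,\theta_T)=\frac1\pi\arccos(\theta_S^\top\theta_T)$ and the loss of [1]. The minimax risk is

$$\mathcal R^\Delta=\inf_{\hat\theta}\ \sup_{\mu,\theta_S,\theta_T}\ \mathbb E\,\mu\{C_{\hat\theta}\ne C_{\theta_T}\},$$

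where the supremum is subject to (1) and $\rho(\theta_S,\theta_T)\le\Delta$. Estimators may be randomized and may use $R,\alpha,\Delta$.

**Definition 1** (Effective sample size). *Let $\varphi=\pi\min\{\Delta,1/2\}$, $L=R\sin\varphi$ and $g(\tau)=1/(n_T+n_Se^{-\tau})$. Define $N$ by*

$$\frac1N=\frac1L\int_0^Lg(\tau)\,d\tau=\frac1{Ln_T}\log\frac{n_S+n_Te^L}{n_S+n_T},$$

*with $N=n_S+n_T$ when $L=0$.*

The function $g$ is nondecreasing, $g(\tau+u)\le e^ug(\tau)$ for $u\ge0$, and $n_T\le N\le n_S+n_T$. Unless stated otherwise, $c,C$ and the constants in $\lesssim,\gtrsim,\asymp$ are positive and numerical.

## IV. Main Results

**Theorem 1.** *Consider the model of Section III with $0<\alpha<\infty$, and let $p=\alpha/(\alpha+4)$. If $d\ge C(R^2+N)$, then*

$$\mathcal R^\Delta\asymp\min\left\{1,\ \Big(\frac{R^2}{N}\Big)^{p}+\min\Big\{L^\alpha,\Big(\frac{L^2}{n_T}\Big)^{p}\Big\}\right\},$$

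*with constants depending only on $\alpha$. The upper bound holds in every dimension.*

**Theorem 2.** *Consider the model of Section III with $\alpha=\infty$ and $L\ge5$, and let*

$$\varepsilon=\min\Big\{1,\ \frac{R^2}N+\frac{L^2}{n_T}\Big\}.$$

*In every dimension, $\mathcal R^\Delta\lesssim\varepsilon\log(e/\varepsilon)$. If $d\ge R^2$, then $\mathcal R^\Delta\gtrsim\varepsilon$. If $d\ge C(R^2+N)$, then $\mathcal R^\Delta\asymp\varepsilon\log(e/\varepsilon)$.*

The term involving $L^2/n_T$ is what remains with unlimited source data. The term involving $N$ says how quickly that limit is approached. With $\lambda=\log(1+n_S/n_T)$ we have $Ln_T/N=\log(1+(e^L-1)e^{-\lambda})$, which gives three regimes.

- **Large transfer distance** ($L\ge\max\{1,\lambda\}$). Here $N\asymp n_TL/(1+L-\lambda)$. Once $L\ge2\lambda$ we have $N\le2n_T$, and the source does not improve the rate at all. For $R=\sqrt d$ and polynomially many source samples, this happens at a distance of order $(\log d)/\sqrt d$.
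- **Moderate distance** ($1\le L\le\lambda$). Here $N\asymp Le^{-L}n_S$. The source helps, at an exponentially poor exchange rate.
- **Small distance** ($L\le1$). Here $N\asymp n_S+n_T$, so the two samples contribute equally to this term.

**Remark 1.** The lower bounds hold for arbitrary classifiers, linear or not, and when $\mu$ is known. The bound involving $N$ holds even if $\theta_S$ is a known affine function of $\theta_T$. The other term is necessary even if $\theta_S$ is revealed.

## V. Examples

### A. Features of Norm at Most $\sqrt d$

For $R=\sqrt d$ and a hard margin, Theorem 2 involves the same parameters as [1, Theorem 1], so the two can be compared directly.

**Corollary 1.** *Let $d\ge300$, $R=\sqrt d$, $\alpha=\infty$, $n_T=d$ and $\Delta=d^{-1/4}$. If $n_S\le\exp(d^{1/4})$, then $\mathcal R^\Delta\ge c$. If $n_S\ge\exp(4d^{1/4})$, then $d^{-1/2}\lesssim\mathcal R^\Delta\lesssim d^{-1/2}\log d$.*

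*Proof.* We have $2d^{1/4}\le L\le\pi d^{1/4}$. In the first case $L\ge2\lambda$, so $N\le2d$ and $\varepsilon\ge1/2$. In the second case $R^2/N\le de^L/n_S\lesssim d^{-1/2}\asymp L^2/n_T$. Apply Theorem 2. ∎

For these values of $n_T$ and $\Delta$, large $d$ and $n_S\ge d^{3/2}$, the Gaussian lower bound of [1] has order $d^{-1/2}$. Under (1), that order is attainable up to a logarithm, but only with exponentially many source samples. With standard Gaussian features, $d^{3/2}$ source samples already give risk $O(d^{-1/4})$ by averaging the vectors $yx$ [19, Section 3.1].

### B. Gaussian Features with a Mean

The exponential discount is not confined to discrete distributions.

**Proposition 1.** *Replace (1) by $\mu=\mathcal N(\zeta,I_d)$, where $\zeta$ is known and $d\ge300$. Then the minimax risk over $\rho(\theta_S,\theta_T)\le\Delta$ is at least*

$$c\min\left\{1,\sqrt{\frac{d}{n_T+n_Se^{-\|\zeta\|\sin\varphi}}}\right\}.$$

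The hard instances have $\theta_T\perp\zeta$, so their target logits are standard normal, exactly as in [1].

## VI. Proofs

We use $e^{-|z|}/4\le\sigma'(z)\le\min\{1/4,e^{-|z|}\}$. Taylor's theorem for $\log(1+e^z)$ gives

$$D_{KL}\big(\mathrm{Ber}(\sigma(s))\,\|\,\mathrm{Ber}(\sigma(s'))\big)\le\tfrac12(s-s')^2\max_{z\text{ between }s,s'}\sigma'(z). \tag{2}$$

We also use Fano's inequality: if $M$ equally likely hypotheses have pairwise divergences at most $I$, every test errs with probability at least $1-(I+\log2)/\log M$.

### A. Lower Bounds in Theorems 1 and 2

We first choose the source logit at which to hide the target problem. A larger logit makes source labels less informative, but uses up more of the feature norm.

**Lemma 1.** *There is $\tau_*\in[0,L]$ such that $r=R\sqrt{1-\tau_*^2/L^2}$ satisfies $r\ge5$ and $r^2g(\tau_*)\gtrsim R^2/N$. (Read $\tau_*/L$ as $0$ if $L=0$.)*

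*Proof.* If $L\le5$, take $\tau_*=0$ and use $1/N\le e^5g(0)$. Otherwise let $\tau_*$ be the point of $[0,L-5]$ nearest to $\lambda_0=\log(n_S/n_T)$, with $\tau_*=0$ if $n_S=0$.

If $0\le\tau<\tau_*$, then $\tau_*\le\lambda_0$, so $g(\tau)\le e^\tau/n_S\le2e^{\tau-\tau_*}g(\tau_*)$.

If $\tau_*\le\tau\le L$, then either $\tau_*=L-5$ and $g(\tau)\le e^5g(\tau_*)$, or $\tau_*\ge\lambda_0$ and $g(\tau)\le1/n_T\le2g(\tau_*)$.

Integrating gives $L/N\lesssim(L-\tau_*)g(\tau_*)$. Both claims now follow from $r^2\ge R^2(L-\tau_*)/L\ge5R\ge25$. ∎

**Lemma 2.** *Let $(a,n)$ be either $(r,1/g(\tau_*))$ or $(L,n_T)$. Let $0<\gamma\le\min\{1,a/5\}$, where $\gamma=1$ and $\gamma^\alpha=1$ if $\alpha=\infty$. Let $M\ge4$ be an integer and $k=\lfloor a^2/(20\gamma^2)\rfloor$. If $d\ge kM+3$, then*

$$\mathcal R^\Delta\gtrsim\min\Big\{\frac{\gamma^\alpha}M,\ \frac{a^2\log M}{\gamma^4n}\Big\}.$$

*Proof.* Take orthonormal vectors $e_0,e_1,e_2$ and $f_{b,i}$ for $b\in[k]$, $i\in[M]$. For $J\in[M]^k$ put

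$$u_{b,i}=\frac{e_1+f_{b,i}}{\sqrt2},\qquad w_J=\sqrt2\,\gamma\Big(-e_1+2\sum_bf_{b,J_b}\Big).$$

Then $u_{b,i}^\top w_J$ equals $\gamma$ if $i=J_b$ and $-\gamma$ otherwise. Also $\|w_J\|^2=2\gamma^2(1+4k)\le a^2/2$.

For the first choice of $(a,n)$, set

$$x_{b,i}=\frac{R\tau_*}Le_0+ru_{b,i},\qquad\theta_T=\frac{w_J}r+\kappa e_2,\qquad\theta_S=\cos\varphi\,\theta_T+\sin\varphi\,e_0 .$$

For the second, set

$$x_{b,i}=Ru_{b,i},\qquad\theta_T=\frac{w_J}R+\kappa e_2,\qquad\theta_S=e_2 .$$

In each case $\kappa\ge1/\sqrt2$ normalizes $\theta_T$ and does not depend on $J$. The angle between the parameters is $\varphi$ in the first case. In the second it is acute, with sine at most $L/R=\sin\varphi$.

Let $\mu$ give each $x_{b,i}$ the mass

$$q=\min\Big\{\frac{\gamma^\alpha}{kM},\ \frac{\log M}{44\gamma^2n}\Big\},$$

and put the remaining mass at $2e_2$. The target logit is $\pm\gamma$ at $x_{b,i}$ and exceeds $1$ at $2e_2$, so (1) holds.

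Changing one coordinate $J_b$ changes the label distributions at only two points. At each of them, (2) bounds the divergence of a target label by $\gamma^2/2$. In the first construction the source logits there are $\tau_*\pm\gamma\cos\varphi$, so the divergence of a source label is at most $2\gamma^2e^{1-\tau_*}$. In the second it is zero. The divergence between the full samples is therefore at most $11q\gamma^2n\le\frac14\log M$.

Draw $J$ uniformly. A classifier that is correct on all of block $b$ identifies $J_b$. By Fano's inequality, conditionally on the other coordinates of $J$, any classifier errs somewhere in block $b$ with probability at least $1/4$. Its risk is thus at least $kq/4$, and $k\ge a^2/(40\gamma^2)$. ∎

For Theorem 1, take $M=4$ and $\gamma=\min\{1,a/5,(a^2/n)^{1/(\alpha+4)}\}$. Lemma 2 gives $\mathcal R^\Delta\gtrsim\gamma^\alpha$. By Lemma 1, the two choices of $(a,n)$ yield $\min\{1,(R^2/N)^p\}$ and $\min\{1,L^\alpha,(L^2/n_T)^p\}$, up to constants depending on $\alpha$. The second choice is not needed if $L=0$.

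For Theorem 2, take $\gamma=1$ and let $\epsilon_0=\min\{1,a^2/n\}$. By Lemma 1, one of the two choices has $\epsilon_0\gtrsim\varepsilon$. With $M=4$ we get $\mathcal R^\Delta\gtrsim\epsilon_0$, using $kM+3\le R^2/5+3\le R^2$ dimensions. With $M=\max\{4,\lfloor\epsilon_0^{-1/2}\rfloor\}$ we get

$$\mathcal R^\Delta\gtrsim\min\{\sqrt{\epsilon_0},\ \epsilon_0\log(e/\epsilon_0)\}\gtrsim\varepsilon\log(e/\varepsilon).$$

In all these applications $kM\le\max\{25,a^2,n\}$, $a\le R$ and $n\lesssim N$. Hence $d\ge C(R^2+N)$ suffices. ∎

### B. Learning Against a Threshold

Write $t(x)=x^\top\theta_T$ and $h^*=C_{\theta_T}$. If $\Delta\le1/4$, then

$$\theta_S=\beta\theta_T+v,\qquad\beta\in[0.7,1],\qquad\|v\|\le L/R. \tag{3}$$

Thus $h^*(x)$ records whether the source logit exceeds the threshold $x^\top v$. The following procedure learns such a comparison for a given threshold.

Let $(x_i,y_i)_{i\le n_0}$ be i.i.d. with $x_i\sim\mu$ and $\mathrm{Prob}(y_i=1\mid x_i)=\sigma(s(x_i))$, for some function $s$. Fix a set $A$, a function $\tau$ with $|\tau|\le\bar\tau$ on $A$, a scale $\gamma\in(0,1]$ and a prior $\Pi$ on classifiers. Put

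$$Z_i=\mathbf 1_A(x_i)\,e^{|\tau(x_i)|-\bar\tau}\big(\mathbf 1\{y_i=1\}-\sigma(\tau(x_i))\big).$$

The *Gibbs rule* draws $\hat h$ from the distribution whose density with respect to $\Pi$ is proportional to $\exp\big(\frac\gamma{200}\sum_iZ_ih(x_i)\big)$. A Gaussian prior will always mean the law of $C_w$ for a Gaussian vector $w$.

**Lemma 3.** *Let $n=n_0e^{-\bar\tau}$ and $\delta=e^{|\tau|}(\sigma(s)-\sigma(\tau))h^*$. Let $\omega\ge\gamma$ be a bounded function and $B=\{\delta<\omega/25\}$. For any fixed distribution $Q$ on classifiers, with $Q_x=Q\{h:h(x)\ne h^*(x)\}$,*

$$\mathbb E\int_{A\cap\{\hat h\ne h^*\}}\omega\,d\mu\ \lesssim\ \frac{D_{KL}(Q\|\Pi)}{\gamma n}+\int_A(\omega+|\delta|)(\mathbf 1_B+Q_x)\,d\mu. \tag{4}$$

*Proof.* Let $\eta=\gamma/100$ and $\ell(h)=\sum_iZ_ih^*(x_i)\mathbf 1\{h(x_i)\ne h^*(x_i)\}$. The Gibbs distribution $\hat P$ is proportional to $e^{-\eta\ell}\Pi$. We have

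$$\mathbb E\big[(\mathbf 1\{y=1\}-\sigma(\tau))^2\mid x\big]=\sigma'(\tau)+(\sigma(s)-\sigma(\tau))(1-2\sigma(\tau)).$$

Since $e^{|\tau|-\bar\tau}\le1$ on $A$, it follows that on $A$

$$n_0\,\mathbb E[Zh^*\mid x]=n\delta,\qquad n_0\,\mathbb E[Z^2\mid x]\le n(1+|\delta|).$$

Define $F(h)=\eta n\int_{A\cap\{h\ne h^*\}}(\delta-\eta(1+|\delta|))\,d\mu$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{F(h)-\eta\ell(h)}\le1$ for each $h$.

The Donsker–Varadhan inequality states that $\mathbb E_{\hat P}f\le D_{KL}(\hat P\|\Pi)+\log\mathbb E_\Pi e^f$. Applying it to $f=F-\eta\ell$ and using Jensen's inequality, we obtain

$$\mathbb EF(\hat h)\le\mathbb E\big[\eta\,\mathbb E_{\hat P}\ell+D_{KL}(\hat P\|\Pi)\big]\le\eta n\int_A\delta\,Q_x\,d\mu+D_{KL}(Q\|\Pi).$$

The second step holds because $\hat P$ minimizes the bracket among all distributions. Finally, by the definition of $B$ and $\eta\le\min\{1,\omega\}/100$,

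$$\delta-\eta(1+|\delta|)\ge\omega/50-2(\omega+|\delta|)\mathbf 1_B .$$

Substituting this into $F$ proves (4). ∎

Now fix $\gamma\in(0,1]$ and $K\ge1$, and set

$$\omega=\gamma+\min\{|t|,1\},\qquad\nu^2=\frac{\gamma^2}{200K},\qquad\Psi=\int\big(\mathbf 1\{|t|<\gamma\}+e^{-K|t|/\gamma}\big)d\mu .$$

The next lemma bounds the last integrand in (4), allowing $\tau$ and $Q$ to be random.

**Lemma 4.** *Fix $x$. Let $\xi$ be a random variable that is either centered Gaussian with variance at most $\nu^2$, or bounded by $\gamma/4$ in absolute value. Suppose that for some $\beta\in[0.7,1]$,*

$$|s-\tau-\beta t|\le|\xi|,\qquad Q_x\le\exp\Big(-\frac{t^2}{2\nu^2(5+2|\xi|)}\Big).$$

*Then $\mathbb E[(\omega+|\delta|)(\mathbf 1_B+Q_x)]\lesssim\gamma(\mathbf 1\{|t|<\gamma\}+e^{-K|t|/\gamma})$.*

*Proof.* Put $D=s-\tau$ and $z=|t|/\gamma$. Integrating the bounds on $\sigma'$ gives

$$\tfrac14(1-e^{-|D|})\le|\delta|\le e^{|D|}-1. \tag{5}$$

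By convexity, $e^{|D|}-1\le\gamma e^{|D|/\gamma}$. Hence $\omega+|\delta|\le2\gamma e^{z+|\xi|/\gamma}$. As $\mathbb Ee^{2|\xi|/\gamma}\lesssim1$, this settles the case $z<1$.

Let $z\ge1$. On the event $|\xi|\le|t|/4$ we have $Dh^*\ge0.45|t|$. By (5), $\delta\ge0.09\min\{|t|,1\}\ge\omega/25$, so $x\notin B$. Moreover $5+2|\xi|\le6z$, so $Q_x\le e^{-16Kz}$. This event contributes at most $2\gamma e^{1.25z-16Kz}$.

The complementary event has probability at most $2e^{-6Kz^2}$. By Cauchy–Schwarz it contributes at most $C\gamma e^{z-3Kz^2}$. Both contributions are $O(\gamma e^{-Kz})$. ∎

### C. Upper Bounds in Theorems 1 and 2

Both upper bounds follow from one inequality, which needs no margin assumption.

**Lemma 5.** *For every $\gamma\in(0,1]$ and $K\ge1$ there is an estimator such that, whenever $\mu\{\|x\|\le R\}=1$ and $\rho(\theta_S,\theta_T)\le\Delta$,*

$$\mathbb E\,\mu\{C_{\hat\theta}\ne h^*\}\lesssim\frac K{\gamma^4}\Big(\frac{R^2}N+\mathbf 1\{4L>\gamma\}\frac{L^2}{n_T}\Big)+\Psi. \tag{6}$$

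*Proof.* Write $G_u=\mathcal N(u,\nu^2I/R^2)$, so that $D_{KL}(G_u\|G_0)=R^2\|u\|^2/(2\nu^2)$. Write $\mathcal E(h)=\int_{\{h\ne h^*\}}\omega\,d\mu$, which is at least $\gamma\,\mu\{h\ne h^*\}$.

*Two direct cases.* If $\Delta>1/4$, use the target sample. If $4L\le\gamma$, which forces $\Delta<1/4$, use the larger of the two samples. Run the Gibbs rule with $A=\mathbb R^d$, $\tau=\bar\tau=0$ and $\Pi=G_0$, and compare with $Q=G_{\theta_T}$. Then $Q_x\le e^{-t^2/(2\nu^2)}$. Lemma 4 applies with $\xi=0$ for target data and, by (3), with $\xi=x^\top v$ for source data. Lemma 3 bounds the risk by $C(KR^2/(\gamma^4n_0)+\Psi)$. This gives (6), since $R^2\le2L^2$ in the first case and $n_0\ge N/2$ in the second.

From now on $\Delta\le1/4$ and $4L>\gamma$. Split each sample into three equal parts, discarding remainders. We only use parts of samples of size at least three, so each part used holds at least a fifth of its sample. Step 1 builds a classifier for every guess of $v$, Step 2 selects among the guesses, and Step 3 makes the result linear.

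*Step 1: one classifier for each guess.* For $v'\in\mathbb R^d$, let $\tau'(x)$ be $x^\top v'$ clipped to $[-L,L]$. Partition $\mathbb R^d$ into the shells

$$A_0=\{L-|\tau'|<2\},\qquad A_j=\{2^j\le L-|\tau'|<2^{j+1}\},\quad1\le j\le\log_2L .$$

Put $\tau_0=L$ and $\tau_j=L-2^j$ for $j\ge1$, so that $|\tau'|\le\tau_j$ on $A_j$. Put $r_j^2=R^22^j/\max\{L,1\}$, so that $R\le r_j^2\le R^2$.

On $A_j$, run the Gibbs rule with the prior $\Pi_j=\mathcal N(0,\nu^2I/r_j^2)$ as follows.

- If $n_Se^{-\tau_j}\ge n_T$, use the first source part, with $\tau=\tau'$ and $\bar\tau=\tau_j$.
- Otherwise, use the first target part, with $\tau=\bar\tau=0$.

In either case the quantity $n$ of Lemma 3 is at least $1/(10g(\tau_j))$. Let $h_{v'}$ agree on each shell with the classifier obtained for that shell.

We analyze $h_{v'}$ for $v'\sim G_v$, independent of the data. For fixed $x$, the variable $\xi=x^\top(v'-v)$ is centered Gaussian with variance at most $\nu^2$. Since $|x^\top v|\le L$, clipping gives $|\tau'(x)-x^\top v|\le|\xi|$. Hence the first hypothesis of Lemma 4 holds on every shell, with $\beta=1$ where target data are used.

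Let $e_v=v/\|v\|$, or any unit vector if $v=0$. Let $Q_j$ be the Gaussian with mean $\theta_T$, variance $\nu^2/R^2$ along $e_v$, and variance $\nu^2/r_j^2$ in all orthogonal directions. Only one variance differs from that of the prior, so

$$D_{KL}(Q_j\|\Pi_j)\le\frac{r_j^2}{2\nu^2}+\log\frac R{r_j}\le\frac{r_j^2}{\nu^2}. \tag{7}$$

The shells with large thresholds lie close to the axis $e_v$. Indeed, if $L\ge1$ and $x\in A_j$, then $|x^\top e_v|\ge R|x^\top v|/L$ and $|x^\top v|\ge L-2^{j+1}-|\xi|$. The component of $x$ orthogonal to $e_v$ therefore satisfies

$$\|x_\perp\|^2\le2R^2\Big(1-\frac{|x^\top v|}L\Big)\le r_j^2(4+2|\xi|).$$

If $L<1$, the bound $\|x_\perp\|^2\le r_0^2(4+2|\xi|)$ is immediate from $r_0=R$. So for $w\sim Q_j$, the logit $x^\top w$ has mean $t$ and variance at most $\nu^2(5+2|\xi|)$. This gives the second hypothesis of Lemma 4.

Apply Lemma 3 on each shell conditionally on $v'$ and sum over the shells. Each $x$ lies in exactly one shell, so averaging over $v'$ and using Lemma 4 and (7) yields

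$$\mathbb E\,\mathcal E(h_{v'})\lesssim\frac K{\gamma^3}\sum_jr_j^2g(\tau_j)+\gamma\Psi .$$

If $L\ge1$, then

$$g(\tau_0)\le e\int_{L-1}^Lg,\qquad2^jg(\tau_j)\le2\int_{L-2^j}^{L-2^{j-1}}g\quad(j\ge1).$$

These intervals lie in $[0,L]$ and do not overlap, so $\sum_jr_j^2g(\tau_j)\le eR^2/N$. If $L<1$, the same bound follows from $g(L)\le eg(0)\le e/N$. Thus, for $v'\sim G_v$,

$$\mathbb E\,\mathcal E(h_{v'})\lesssim\frac{KR^2}{\gamma^3N}+\gamma\Psi. \tag{8}$$

*Step 2: selecting the guess.* Condition on the data of Step 1. Let $\Pi$ be the law of $h_{v'}$ for $v'\sim G_0$, which the learner knows. Let $Q$ be its law for $v'\sim G_v$. By data processing, $D_{KL}(Q\|\Pi)\le L^2/(2\nu^2)$.

Run the Gibbs rule on the second target part with this prior, $A=\mathbb R^d$ and $\tau=\bar\tau=0$. Call the result $\tilde h$. Here $\delta=\sigma(|t|)-\frac12\in[0,\omega]$, and (5) gives $B\subseteq\{|t|<\gamma\}$, where $\omega\le2\gamma$. Lemma 3 and (8) imply

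$$\mathbb E\,\mu\{\tilde h\ne h^*\}\le\frac{\mathbb E\,\mathcal E(\tilde h)}\gamma\lesssim\frac K{\gamma^4}\Big(\frac{R^2}N+\frac{L^2}{n_T}\Big)+\Psi. \tag{9}$$

*Step 3: returning a linear classifier.* Take the features in the third part of the larger sample. There are at least $N/10$ of them. Give them artificial logistic labels with logit $s=\tilde h(x)$. Run the Gibbs rule at scale $1$ with $A=\mathbb R^d$, $\tau=\bar\tau=0$ and prior $G_0$. Let $\hat\theta$ be the resulting weight vector, normalized.

Apply Lemma 3 conditionally on $\tilde h$, with constant weight $1$ and $Q=G_{\theta_T}$. Now $\delta=\pm(\sigma(1)-\frac12)$ and $B=\{\tilde h\ne h^*\}$. Therefore

$$\mathbb E\,\mu\{C_{\hat\theta}\ne h^*\}\lesssim\frac{KR^2}{\gamma^2N}+\mathbb E\,\mu\{\tilde h\ne h^*\}+\Psi .$$

Together with (9), this proves (6). ∎

For Theorem 1, take $K=1$. By (1),

$$\Psi\le\gamma^\alpha+\int_0^\infty e^{-z}(\gamma z)^\alpha dz=(1+\Gamma(\alpha+1))\gamma^\alpha .$$

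Choose

$$\gamma=\max\Big\{(R^2/N)^{1/(\alpha+4)},\ \min\big\{4L,(L^2/n_T)^{1/(\alpha+4)}\big\}\Big\}.$$

If $\gamma>1$, the trivial bound $\mathcal R^\Delta\le1$ suffices. Otherwise either $\gamma\ge4L$ or $\gamma^{\alpha+4}\ge L^2/n_T$. In both cases the right side of (6) is at most $C_\alpha\gamma^\alpha$, as required.

For Theorem 2, we may assume $\varepsilon<1$. Take $\gamma=1$ and $K=\log(e/\varepsilon)$. Then $\Psi\le e^{-K}\le\varepsilon$, and (6) gives the claim. ∎

### D. Proof of Proposition 1

Choose an orthonormal basis $e_0,e_1,f_1,\dots,f_{d-2}$ with $\zeta=\|\zeta\|e_0$, and let $L'=\|\zeta\|\sin\varphi$. The Gilbert–Varshamov bound [20, Lemma 2.9] provides at least $2^{(d-2)/8}$ vectors $b\in\{-1,1\}^{d-2}$ at pairwise Hamming distance at least $(d-2)/8$. For $a\in(0,1]$ put

$$\theta_T=\sqrt{1-a^2}\,e_1+\frac a{\sqrt{d-2}}\sum_ib_if_i,\qquad\theta_S=\cos\varphi\,\theta_T+\sin\varphi\,e_0 .$$

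Distinct target parameters are at Euclidean distance between $a/\sqrt2$ and $2a$. They are orthogonal to $\zeta$, so their classifiers disagree with probability equal to their angle divided by $\pi$ [1, Proposition 1]. This is at least $a/(\sqrt2\pi)$.

For two hypotheses, the source logits $s,s'$ are each $\mathcal N(L',1)$, and $s-s'$ is centered Gaussian with variance at most $4a^2$. By (2) and Cauchy–Schwarz, one source sample contributes divergence at most

$$\tfrac12\mathbb E\big[(s-s')^2(e^{-s}+e^{-s'})\big]\le4\sqrt3\,a^2e^{1-L'}.$$

One target sample contributes at most $a^2/2$. Take $a^2=\min\{1,cd/(n_T+n_Se^{-L'})\}$ with $c$ small. Fano's inequality shows that every test errs with probability at least $1/2$. Decoding a classifier to the nearest hypothesis in disagreement probability then gives risk at least $a/(4\sqrt2\pi)$. ∎
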